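# (Private) Distributed Optimization of Smooth Losses: The Tradeoff between Rounds and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the accuracy of distributed stochastic convex optimization depends on the number of rounds of interaction. Each of $n$ users holds a loss of Hölder smoothness $\beta>1$ in a fixed dimension $d$, and the population risk is convex. Users send $\ell$ bits per round under $\varepsilon$-local differential privacy. With $N=n\min\{\varepsilon^2,\varepsilon,\ell\}$, we show that the minimax excess risk after $k$ rounds is, up to logarithmic factors,
$$n^{-1/2}+N^{-\min\{1/2,\,e_k\}},\qquad e_k=\frac{\beta}{2(\beta-1)}\left[1-\Big(1-\frac{2(\beta-1)}{d}\Big)_+^{k}\right].$$
Hence $\frac{\ln\beta}{2(\beta-1)}d+O(1)$ rounds are necessary and sufficient for the parametric rate. The upper bound is attained by a new *multiscale ellipsoid elimination* (`MEE`) algorithm, and the lower bound holds for all protocols. We also determine the tradeoff for strongly convex risks, where the number of rounds drops from linear to logarithmic in $d$ once $\beta>2$.

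## 1 Introduction

Many learning systems minimize an average loss over users who keep their own data. Consider an operator tuning a few parameters of a service that runs on millions of devices. Each device can evaluate its own loss at any parameter value, but its reports must be short and private. The operator can adapt its questions to earlier reports. However, each such round means waiting for the devices to respond, so only a few rounds are practical.

Smith, Thakurta, and Upadhyay [STU17] asked how much interaction locally private convex optimization requires. Sequential protocols attain the parametric rate [DJW18], whereas one round can be exponentially worse in high dimension [DF20]. Dagan and Feldman [DF20] left open what a small number of rounds can achieve under privacy or communication constraints. For smooth losses in low dimension, prior work treats a single round [WGSX20, SSG21].

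We settle the fixed-dimensional question for smooth losses with a convex population risk. We make three contributions.

- We design `MEE`, which performs many elimination steps with the messages of one round. It attains the exponent $e_k$ above for every smoothness level, privacy budget, and message length. For Lipschitz gradients ($\beta=2$), this exponent is $1-(1-2/d)^k$.

- We prove a matching lower bound. Users may compute arbitrary functions of their losses and may speak in every round.

- For strongly convex risks and $\beta\ge2$, we show that the optimal exponent is $\min\{1,\frac2d\sum_{i=1}^k(\beta-1)^i\}$. This remains true when every individual loss is strongly convex.

## 2 Related Work

**Interaction in private optimization.** The multi-round lower bounds of [STU17] restrict users to reporting information from a neighborhood of a query point. The lower bounds of [DF20] have no such restriction but concern one round. Wang et al. [WGSX20] exploit smoothness in one round through Bernstein polynomials. Edmonds et al. [ENU20] characterize one-round query release by factorization norms. Our reporting scheme is a factorization mechanism in their sense, and it uses a public-coin version of the randomizer of [DJW18].

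**One-shot distributed learning.** Salehkaleybar et al. [SSG21] obtain near-optimal one-round estimation rates for strongly convex risks under a bit budget. This corresponds to the case $k=1$, $\beta=2$, $\varepsilon=\infty$ of Theorem 6.1. Like them, we assign users to different resolutions, an idea that goes back to multilevel Monte Carlo [HS99].

**Batched optimization and elimination.** Duchi et al. [DRY18] study batches of noisy function or gradient evaluations, for which $O(d\log\log n)$ batches nearly attain the sequential rate. Our hard instances share their nested structure. Here, however, a user sees a whole function, so the finer levels must also be hidden from the users. From Li et al. [LZJ23] we take the template of phased elimination with fresh users, who send compressed private summaries of their local functions, and with a confidence width that separates sampling error from privacy noise. They minimize regret in a kernel model over logarithmically many phases.

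**Information-constrained inference.** Our information bound uses the chi-square contraction technique of [ACT20] within a round-by-round comparison.

## 3 Preliminaries

**Notation.** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, let $|\cdot|$ be the Euclidean norm, and put $\lambda=\ln n$. Constants $c,C>0$ may change between lines. They depend only on $d,\beta,k$ and, where present, the strong convexity parameter $\mu$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors of the form $C\lambda^{C}$. We assume throughout that $n$ exceeds such a constant.

For $b>0$ and $r=\lceil b\rceil-1$, the Hölder norm of $f:\mathbb R^d\to\mathbb R$ is
$$\|f\|_b=\max_{|\nu|\le r}\|\partial^\nu f\|_\infty+\max_{|\nu|=r}\sup_{x\ne y}\frac{|\partial^\nu f(x)-\partial^\nu f(y)|}{|x-y|^{b-r}}.$$

We use John's theorem [Joh48]: the largest-volume ellipsoid $o+A\mathbb B$ inside a convex body $S\subset\mathbb R^d$ satisfies $S\subseteq o+dA\mathbb B$.

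### 3.1 Problem Setting

User $i$ holds a loss $f_i$. The losses are drawn independently from an unknown distribution with mean $F$.

**Assumption 1.** Almost surely $\|f_i\|_\beta\le1$, where $\beta>1$.

**Assumption 2.** The population risk $F$ is convex on $\mathbb B$.

The server outputs $\hat x\in\mathbb B$ and incurs the excess risk $\mathbb E F(\hat x)-F^*$, where $F^*=\min_{\mathbb B}F$. Assumption 2 includes convex individual losses but does not require them.

### 3.2 Learning in Rounds

Let $\Pi_0$ be the public randomness. Let $\Pi_j$ consist of $\Pi_0$ and all messages of the first $j$ rounds. In round $j$, the users simultaneously draw messages $M_{ij}\in\{0,1\}^\ell$ from kernels $Q_{ij}(\cdot\mid f_i,\Pi_{j-1})$. A silent user sends a fixed message. The output is a function of $\Pi_k$.

The protocol is *$\varepsilon$-locally private* if the likelihoods
$$L_{ij}(f)=\prod_{l\le j}Q_{il}(M_{il}\mid f,\Pi_{l-1})$$
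always satisfy $L_{ij}(f)\le e^\varepsilon L_{ij}(f')$ for all $f,f'$. Taking $\varepsilon=\infty$ removes this constraint.

We write $N=n\min\{\varepsilon^2,\varepsilon,\ell\}$ and assume $N\ge1$. Let $\mathcal R_k$ be the minimax excess risk of $k$-round protocols under Assumptions 1 and 2.

## 4 Algorithm Design

### 4.1 Challenges and Main Ideas

**(i) What should a user report?** The server does not yet know where it will need accurate values. Each user therefore reports on one spatial scale of its loss over the whole active region. Afterwards, the server can estimate the average of $F$ over any ellipsoid in that region.

**(ii) How far should a round go?** The attainable accuracy depends on the shape of the unknown sublevel sets
$$S(\tau)=\{x\in\mathbb B:F(x)\le F^*+\tau\}.$$
The server tracks $S(\tau)$ by an ellipsoid and keeps halving $\tau$ while a computable confidence width allows it.

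**(iii) How is progress measured?** Different axes of $S(\tau)$ may shrink in different rounds. We show that a round can end only after the axes have made a fixed total amount of suitably normalized progress.

### 4.2 Multiscale Ellipsoid Elimination (`MEE`)

**1) Reporting.** A *sketch* has three parameters: a smoothness $b\ge1$, an ellipsoid $W$ called the window, and a resolution $s_*\in[1/n,1]$. It uses at least $n/\lambda^2$ users, who hold i.i.d. functions $g$ with $\|g\|_b\le1$.

Fix a smooth even kernel $K$ supported in $\mathbb B$, with $\int K=1$ and vanishing moments of orders $1,\dots,\lceil b\rceil$. Put $K_s=s^{-d}K(\cdot/s)$ and $s_m=2^{-m}$. Let $M$ be the largest integer with $s_M\ge s_*$, and split the users evenly into subgroups $m=0,\dots,M$. A user in subgroup $m$ computes $h_m$, where
$$h_0=K_1*g,\qquad h_m=(K_{s_m}-K_{s_{m-1}})*g\quad(m\ge1).$$
It regards $h_m$ as an element of $L^2(W_m)$, with $W_m=W+2s_m\mathbb B$. Taylor's theorem gives $\|K_s*g-g\|_\infty\le Cs^b$. Hence
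$$\|h_m\|_{L^2(W_m)}\le H_m:=Cs_m^b\operatorname{vol}(W_m)^{1/2}.$$

The user sends $B=\max\{1,\min\{\lfloor\varepsilon\rfloor,\ell\}\}$ signs. Each sign uses a fresh public isonormal process $Z$ on $L^2(W_m)$, that is, a centered Gaussian process with $\mathbb E Z(h)Z(h')=\langle h,h'\rangle$. The sign $Y\in\{\pm1\}$ is drawn with mean
$$\kappa\,\frac{\|h_m\|_{L^2(W_m)}}{H_m}\operatorname{sign}Z(h_m),\qquad \kappa=\tanh\big(\min\{\varepsilon,1\}/2\big).$$

**2) Estimation.** For an ellipsoid $E\subseteq W$ with uniform density $p_E$, put
$$q_0=K_1*p_E,\qquad q_m=(K_{s_m}+K_{s_{m-1}})*p_E\quad(m\ge1).$$
The server averages $\sqrt{\pi/2}\,(H_m/\kappa)\,YZ(q_m)$ over the signs of subgroup $m$. It then sums over $m$ to obtain $\hat g(E)$.

Let $R_1\ge\dots\ge R_d$ and $r_1\ge\dots\ge r_d$ be the semi-axes of $W$ and $E$. The confidence width is
$$w(W,E)=\lambda^3\left(\frac1{\sqrt n}+\frac{\Gamma}{\sqrt N}\right),\qquad \Gamma=\max_{s_*\le s\le1}s^b\prod_{i=1}^d\left(\frac{\max\{R_i,s\}}{\max\{r_i,s\}}\right)^{1/2}.\tag{1}$$

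**Lemma 4.1 (Sketch accuracy).** *The sketch is $\varepsilon$-locally private and uses at most $\ell$ bits per user. For each fixed $E\subseteq W$, with probability at least $1-4e^{-c\lambda^2}$,*
$$\big|\hat g(E)-\langle p_E,\mathbb Eg\rangle\big|\le Cs_*^b+w(W,E).$$

The proof is in Appendix A.

**3) Elimination.** Put $\Lambda=64d$ and $\rho=1/(64\sqrt d)$. The server maintains a level $\tau$ and an ellipsoid $o+A\mathbb B$ such that
$$o+A\mathbb B\subseteq S(\tau)\subseteq o+\Lambda A\mathbb B.\tag{2}$$

> **Algorithm 1: `MEE`**
>
> Initialize $\tau=2$, $o=0$, $A=I$. In each of the $k$ rounds:
>
> 1. Announce the window $W=o+2\Lambda^2A\mathbb B$.
> 2. For every power of two $\tau'\in[n^{-1/2},2]$, collect a sketch of the losses from fresh users, with $b=\beta$ and $s_*=(\tau'/\lambda)^{1/\beta}$.
> 3. While the sketch for the current level $\tau$ has $w(W,o+\rho A\mathbb B)\le\tau/32$:
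>    - Let $\mathcal G$ be the set of $x\in(o+\rho A\mathbb Z^d)\cap(o+\Lambda A\mathbb B)$ for which $E_x:=x+\rho A\mathbb B\subseteq\mathbb B$.
>    - Compute $\hat F(x)=\hat g(E_x)$ for $x\in\mathcal G$ from that sketch.
>    - Keep $\mathcal G'=\{x\in\mathcal G:\hat F(x)\le\min_{\mathcal G}\hat F+\tau/4\}$.
>    - Replace $o+A\mathbb B$ by the John ellipsoid of $\operatorname{conv}\mathcal G'$, and halve $\tau$.
>
> Output $o$. If a step is ever undefined, output $0$.

Step 3 requires no communication. There are $O(\lambda)$ sketches in total, so each can have $n/\lambda^2$ users of its own.

## 5 Main Results

Recall that
$$e_k=\frac{\beta(1-q^k)}{2(\beta-1)},\qquad q=\Big(1-\frac{2(\beta-1)}d\Big)_+.$$
We first bound the excess risk of `MEE`.

**Theorem 5.1 (Excess risk).** *Under Assumptions 1 and 2, `MEE` is an $\varepsilon$-locally private, $\ell$-bit, $k$-round protocol with*
$$\mathbb EF(\hat x)-F^*=\tilde O\big(n^{-1/2}+N^{-\min\{1/2,e_k\}}\big).$$

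Appendix B contains the proof. The next theorem, proved in Appendix C, shows that no protocol does better.

**Theorem 5.2 (Lower bound).** *For all $d,k\ge1$ and $\beta>1$,*
$$\mathcal R_k=\tilde\Omega\big(n^{-1/2}+N^{-\min\{1/2,e_k\}}\big).$$

Since $e_k\ge1/2$ exactly when $q^k\le1/\beta$, the two theorems determine the round complexity.

**Corollary 5.3 (Number of rounds).** *Fix $\varepsilon$ and $\ell$. The least $k$ for which $\mathcal R_k=\tilde O(n^{-1/2})$ is $1$ if $d\le2\beta$. Otherwise it is*
$$\left\lceil\frac{\ln\beta}{\ln\frac{d}{d-2\beta+2}}\right\rceil=\frac{\ln\beta}{2(\beta-1)}\,d+O_\beta(1).$$

**Remark 5.4 (Diminishing returns).** Until the parametric rate is reached, each round adds only $q$ times what the previous round added to the exponent. For $\beta=2$ and $d=10$, the successive exponents are $0.2$, $0.36$, $0.488$, and $0.5$. The hard risk is close to a shallow cone with a rounded tip. Its curvature is comparable to that of individual losses only near the tip, so the early rounds face a weaker signal.

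**Remark 5.5 (Repeated participation).** Each user speaks once in `MEE`, whereas Theorem 5.2 lets every user speak in every round. Repeated participation therefore does not change the exponent.

## 6 Strongly Convex Risks

We now take $\beta\ge2$ and strengthen Assumption 2.

**Assumption 3.** $F$ is $\mu$-strongly convex on $\mathbb B$, where $0<\mu\le\mu_0$. Here $\mu_0=\mu_0(d,\beta)\le1$ is a small constant, needed for compatibility with Assumption 1.

### 6.1 Algorithm

Balls now suffice as windows, and users sketch their gradients. Start with $x_0=0$ and $R_0=1$. Round $j$ has three steps.

1. Put $D=\mathbb B\cap(x_{j-1}+R_{j-1}\mathbb B)$. Sketch each partial derivative with fresh users, using
$$b=\beta-1,\qquad W=x_{j-1}+2R_{j-1}\mathbb B,\qquad s_*=\max\{R_{j-1}N^{-1/d}/2,\ 1/n\}.$$
2. Query the balls $E$ of radius $1/n$ around a $(1/n)$-net of $D$ of size $O(n^d)$. For $x\in D$, let $\hat G(x)$ be the gradient estimate at the nearest net point. Put $\delta_j=C(s_*^b+w(W,E))$ for a large constant $C$.
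3. Choose $x_j\in D$ with $\langle\hat G(x_j),x_j-y\rangle\le\delta_j|x_j-y|$ for all $y\in D$. If there is none, put $x_j=x_{j-1}$. Set $R_j=\min\{2,4\delta_j/\mu\}$.

The output is $x_k$.

### 6.2 Performance Guarantees

**Theorem 6.1 (Strong convexity).** *Let $\beta\ge2$ and $e_k^{\rm sc}=\frac2d\sum_{i=1}^k(\beta-1)^i$. Under Assumptions 1 and 3, the minimax excess risk of $k$-round protocols is*
$$\tilde\Theta\big(n^{-1}+N^{-\min\{1,e_k^{\rm sc}\}}\big).$$
*The lower bound holds without logarithmic factors, even if every loss is $\mu$-strongly convex on $\mathbb B$.*

For fixed budgets, the rate $\tilde O(1/n)$ thus takes $\lceil d/2\rceil$ rounds when $\beta=2$. It takes $\log_{\beta-1}d+O_\beta(1)$ rounds when $\beta>2$. Ordinary convexity of the individual losses does not give this logarithmic behavior.

**Corollary 6.2 (Convex individual losses).** *Let $\beta\ge2$, and suppose that every loss satisfies Assumption 1 and is convex on $\mathbb B$. The minimax excess risk is then $\Omega(N^{-\beta k/d})$. In particular, for fixed budgets the rate $\tilde O(n^{-1/2})$ requires at least $d/(2\beta)$ rounds, and the number in Corollary 5.3 suffices.*

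Both results are proved in Appendix D.

## 7 Comparison with the State of the Art

The table lists rates in fixed dimension, without logarithmic factors. The first three rows assume $\varepsilon\le1$.

| Work | Setting | Rounds | Error |
|---|---|---|---|
| [DJW18] | convex Lipschitz losses | $n$ | $N^{-1/2}$ |
| [STU17] | convex Lipschitz losses | 1 | $N^{-1/(d+1)}$ |
| [WGSX20] | even integer $\beta$, empirical risk | 1 | $N^{-\beta/(2\beta+4d)}$ |
| [SSG21] | $\beta=2$, strongly convex risk, no privacy, squared distance | 1 | $n^{-1}+(n\ell)^{-2/d}$ |
| Theorems 5.1, 5.2 | $\beta>1$, convex risk | $k$ | $n^{-1/2}+N^{-\min\{1/2,e_k\}}$ |
| Theorem 6.1 | $\beta\ge2$, strongly convex risk | $k$ | $n^{-1}+N^{-\min\{1,e_k^{\rm sc}\}}$ |

## 8 Conclusion

We determined, up to logarithmic factors, how rounds, privacy, communication, and smoothness govern the excess risk for convex and strongly convex population risks in fixed dimension. Successive rounds give decreasing gains in the exponent under convexity. They give increasing gains under strong convexity when $\beta>2$.

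**Future work.** Our constants and logarithmic powers depend on $d$, so the results do not resolve the high-dimensional regime of [DF20]. For the subclass of individually convex losses with $\beta\ge2$, our bounds match for $k=1$ and show that $\Theta_\beta(d)$ rounds are needed for the parametric rate. They leave a gap in the exponent for $k\ge2$.

## Appendix A: Proof of Lemma 4.1

**Budgets.** Each sign has likelihood ratio at most $(1+\kappa)/(1-\kappa)=e^{\min\{\varepsilon,1\}}$. Moreover,
$$B\min\{\varepsilon,1\}\le\varepsilon,\qquad B\le\ell,\qquad nB\kappa^2\ge cN.$$

**Bias.** We have $K_s*K_s-K_{2s}*K_{2s}=(K_s+K_{2s})*(K_s-K_{2s})$. Since $K$ is even and $q_m$ is supported in $W_m$, telescoping gives
$$\sum_{m=0}^M\langle q_m,h_m\rangle=\langle p_E,K_{s_M}*K_{s_M}*g\rangle.$$
The right side is within $Cs_*^b$ of $\langle p_E,g\rangle$.

For $h\ne0$, we have $\mathbb E[\operatorname{sign}(Z(h))Z(h')]=\sqrt{2/\pi}\,\langle h,h'\rangle/\|h\|_{L^2}$. Hence, given the data, each term that the server averages has mean $\langle q_m,h_m\rangle$.

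**Fluctuation.** Write $s=s_m$. Under $p_E$, a ball of radius $2s$ has probability at most $C\prod_i\min\{1,s/r_i\}$. Therefore
$$\|q_m\|_\infty\le \frac{C}{\prod_i\max\{r_i,s\}},\qquad \|q_m\|_{L^1}\le C.$$
Also $\operatorname{vol}(W_m)\le C\prod_i\max\{R_i,s\}$. Together these give $H_m\|q_m\|_{L^2}\le C\Gamma$.

Since $|Y|=1$, each centered term is sub-Gaussian with variance proxy $C\Gamma^2/\kappa^2$. The terms are independent given the data. There are $O(\lambda)$ subgroups, each with at least $cn/\lambda^3$ users. Thus $\hat g(E)$ minus its conditional mean has variance proxy $C\lambda^4\Gamma^2/N$.

Finally, $|\langle q_m,h_m\rangle|\le C$, so the conditional mean has variance proxy $C\lambda^4/n$ by Hoeffding's lemma. The two sub-Gaussian tail bounds prove the claim. ∎

## Appendix B: Proof of Theorem 5.1

### B.1 One Elimination Step

**Lemma B.1.** *Suppose that (2) holds and $|\hat F(x)-\langle p_{E_x},F\rangle|\le\tau/16$ for all $x\in\mathcal G$. Then the updated ellipsoid satisfies (2) at level $\tau/2$.*

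*Proof.* Let $x^*$ minimize $F$ on $\mathbb B$, and put
$$D=\tfrac{15}{16}x^*+\tfrac1{32}o+\tfrac1{32}S(\tau).$$
By convexity and (2), $D+\frac1{32}A\mathbb B\subseteq S(\tau/16)$.

Let $x$ be a vertex of a cell of $o+\rho A\mathbb Z^d$ that meets $D$. Since $\rho(\sqrt d+1)\le1/32$, we have $E_x\subseteq S(\tau/16)$. Thus $x\in\mathcal G$ and $\hat F(x)\le F^*+\tau/8$. Every point of $\mathcal G$ has $\hat F\ge F^*-\tau/16$, so all these vertices are kept. It follows that $D\subseteq\operatorname{conv}\mathcal G'$.

Conversely, Jensen's inequality shows that each kept point satisfies
$$F(x)\le\langle p_{E_x},F\rangle\le F^*+\tau/8+\tau/4+\tau/16<F^*+\tau/2.$$
So the new ellipsoid $o'+A'\mathbb B$ lies in $S(\tau/2)$.

John's theorem gives $D-D\subseteq2dA'\mathbb B$, that is, $S(\tau)-S(\tau)\subseteq\Lambda A'\mathbb B$. Since $o'\in S(\tau)$, we conclude that $S(\tau/2)\subseteq o'+\Lambda A'\mathbb B$. ∎

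Initially (2) holds because $|F|\le1$. Suppose a round starts with the ellipsoid $o_0+A_0\mathbb B$. Every later ellipsoid satisfying (2) lies in $o_0+\Lambda A_0\mathbb B$, so
$$E_x\subseteq o+(\Lambda+1)A\mathbb B\subseteq o_0+(\Lambda^2+2\Lambda)A_0\mathbb B\subseteq W.$$

Each sketch is used in at most one step. Given its window, it is independent of the ellipsoids queried in that step. Lemma 4.1 therefore bounds each error by $C\tau/\lambda+\tau/32\le\tau/16$. There are $O(\lambda)$ steps and $|\mathcal G|\le C$, so (2) holds throughout with probability at least $1-1/n$. We work on this event. Its complement contributes at most $2/n$ to the excess risk.

### B.2 Progress over $k$ Rounds

Let $\alpha_j$ be the level after round $j$, with $\alpha_0=2$. The output has excess risk at most $\alpha_k$.

Let $\sigma_i(\tau)$ be the largest radius of an $i$-dimensional Euclidean ball in $S(\tau)$. For an ellipsoid, the corresponding radius is its $i$-th largest semi-axis. We have $\sigma_i(2)=1$. Contracting $S(\tau)$ toward $x^*$ shows that
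$$\frac{\tau'}{\tau}\sigma_i(\tau)\le\sigma_i(\tau')\le\sigma_i(\tau)\qquad(\tau'\le\tau).\tag{3}$$

**1) The stopping condition.** Put $\nu=C\lambda^3N^{-1/2}$ for a large constant $C$. We may assume
$$\alpha_k>\max\{64\lambda^3n^{-1/2},\nu\},$$
since otherwise the theorem holds.

Round $j$ stops because its width exceeds $\alpha_j/32$. By (2), the semi-axes in (1) are then within constant factors of $\sigma_i(\alpha_{j-1})$ and $\sigma_i(\alpha_j)$. Hence some $s\in[(\alpha_j/\lambda)^{1/\beta},1]$ satisfies
$$\alpha_j\le\nu s^\beta\prod_i\left(\frac{\max\{\sigma_i(\alpha_{j-1}),s\}}{\max\{\sigma_i(\alpha_j),s\}}\right)^{1/2}.$$

Define
$$a_j=\ln\frac{\alpha_j}\nu>0,\qquad X=\frac1\beta\ln\frac\lambda{\alpha_k},\qquad x_{ij}=\min\Big\{\ln\frac1{\sigma_i(\alpha_j)},X\Big\}.$$
With $\omega=\ln(1/s)\in[0,X]$, the stopping condition becomes
$$2\le\sum_i\frac{\min\{x_{ij},\omega\}-\min\{x_{i,j-1},\omega\}}{a_j+\beta\omega}.$$
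As a function of $\omega$, the $i$-th term is zero up to $x_{i,j-1}$, increases up to $x_{ij}$, and then decreases. Therefore
$$2\le\sum_i\frac{x_{ij}-x_{i,j-1}}{a_j+\beta x_{ij}}.\tag{4}$$

**2) A potential for each axis.** By (3), $x_{ik}-x_{ij}\le a_j-a_k$. Thus
$$a_j+\beta x_{ij}\ge u_{ij}:=a_k+x_{ik}+(\beta-1)x_{ij}>0.$$
Substituting into (4) yields
$$\frac1d\sum_i\frac{u_{i,j-1}}{u_{ij}}\le1-\frac{2(\beta-1)}d.$$
If $q=0$, this is a contradiction and we are done. Otherwise, apply the arithmetic–geometric mean inequality and multiply over $j$ to obtain
$$\prod_i\frac{u_{i0}}{u_{ik}}\le q^{dk}.$$

**3) The final level.** Put $H=a_k+\beta X=\ln(\lambda/\nu)$. Since $x_{i0}=0$ and $x_{ik}\le X$,
$$\frac{u_{i0}}{u_{ik}}=\frac{a_k+x_{ik}}{a_k+\beta x_{ik}}\ge\frac{a_k+X}{a_k+\beta X}=1-\frac{(\beta-1)X}{H}.$$
Hence $1-(\beta-1)X/H\le q^k$, which means $\beta X\ge2e_kH$. Equivalently,
$$\alpha_k\le\lambda(\nu/\lambda)^{2e_k}=\tilde O(N^{-e_k}).$$
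Each user takes part in at most one sketch, so the privacy and communication claims follow from Lemma 4.1. ∎

## Appendix C: Proof of Theorem 5.2

### C.1 An Information Bound for $k$ Rounds

In all our instances, a user's loss is determined by a finite sign vector $\xi\in\{\pm1\}^I$. Let $U$ be the uniform law on such vectors. For $\|\theta\|_1\le1/2$, let $P_\theta$ have density $1+\langle\theta,\xi\rangle$ with respect to $U$. The mean of $\xi$ under $P_\theta$ is $\theta$.

**Lemma C.1.** *Let $V=(V_1,\dots,V_{k+1})$ be random. Let $\theta$ be a function of $V$, and let $\theta^{(j)}$ be a function of $V_{\le j}$, all of $\ell_1$-norm at most $1/2$. Suppose that for all $j\le k$ and $v\in\mathbb R^I$,*
$$\mathbb E\big[\langle\theta-\theta^{(j)},v\rangle^2\mid V_{<j}\big]\le\delta|v|^2,\tag{5}$$
*where $\delta\min\{N,n|I|\}$ is at most a small enough constant. Run any $k$-round protocol on data from $P_\theta$. Then the law of $(V,\Pi_k)$ is within total variation distance $1/4$ of a law $\mathbb Q$ with two properties: $V$ has its original distribution, and $\Pi_k$ is independent of $V_{k+1}$ given $V_{\le k}$.*

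*Proof.* For user $i$ and round $j$, define
$$r_{ij}=\frac{\mathbb E_UL_{ij}}{\mathbb E_UL_{i,j-1}},\qquad \bar\xi_{ij}=\frac{\mathbb E_U[\xi L_{ij}]}{\mathbb E_UL_{ij}},$$
with $L_{i0}=1$. Given $\Pi_{j-1}$, both are functions of the new message $M$. We omit messages with $r_{ij}=0$. Then $\sum_Mr_{ij}=1$ and $\sum_Mr_{ij}\bar\xi_{ij}=\bar\xi_{i,j-1}$.

For fixed $\theta$, the likelihood of a transcript factors over users. So the messages of round $j$ are independent given $\Pi_{j-1}$, with laws
$$p_\theta(M)=r_{ij}\,\frac{1+\langle\theta,\bar\xi_{ij}\rangle}{1+\langle\theta,\bar\xi_{i,j-1}\rangle}\in[r_{ij}/3,\,3r_{ij}].$$

Define $\mathbb Q$ by drawing $V$ and then using $p_{\theta^{(j)}}$ in round $j$. Under $\mathbb Q$, the transcript $\Pi_j$ is independent of $V$ given $V_{\le j}$. This gives both required properties.

Write $\Delta=\theta-\theta^{(j)}$. The numerators and denominators above lie in $[1/2,3/2]$, so
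$$|p_\theta-p_{\theta^{(j)}}|\le r_{ij}\big(2|\langle\Delta,\bar\xi_{ij}\rangle|+6|\langle\Delta,\bar\xi_{i,j-1}\rangle|\big).$$
Bound the KL divergence by the chi-square divergence, and apply Jensen's inequality to the second term. This gives
$$\mathrm{KL}(p_{\theta^{(j)}}\|p_\theta)\le C\sum_Mr_{ij}\langle\Delta,\bar\xi_{ij}\rangle^2.$$
The right side is a quadratic form in $\Delta$ whose coefficients depend only on $\Pi_{j-1}$. We may therefore apply (5) given $(V_{<j},\Pi_{j-1})$. Let $\mathbb P$ be the true law. The chain rule and $r_{ij}\le3p_{\theta^{(j)}}$ yield
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\delta\sum_{i,j}\mathbb E_{\mathbb Q}|\bar\xi_{ij}|^2.\tag{6}$$

It remains to bound $\bar\xi=\bar\xi_{ij}$, which is the mean of $\xi$ under the density $\pi=L_{ij}/\mathbb E_UL_{ij}$. Trivially $|\bar\xi|^2\le|I|$. Bessel's inequality gives
$$|\bar\xi|^2\le\mathbb E_U(\pi-1)^2\le(e^\varepsilon-1)^2.$$
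Jensen's inequality gives
$$e^{|\bar\xi|^2}\le\mathbb E_U\big[\pi e^{\langle\bar\xi,\xi\rangle}\big]\le(\max\pi)\,e^{|\bar\xi|^2/2},$$
so $|\bar\xi|^2\le2\ln\max\pi\le2\varepsilon$.

Also $\max\pi\le1/\prod_{l\le j}r_{il}$, because $L_{ij}\le1$. Under $\mathbb Q$, the conditional law of $M_{il}$ is at most $3r_{il}$, and $r_{il}$ has entropy at most $\ell\ln2$. Hence $\mathbb E_{\mathbb Q}|\bar\xi|^2\le6k\ell\ln2$.

Thus (6) is at most $C\delta\min\{N,n|I|\}$. Pinsker's inequality completes the proof. ∎

From now on, $\chi$ is a smooth compactly supported function equal to $1$ on $[-2,2]^d$.

### C.2 The Parametric Term

Use one sign and the loss $f_\xi(x)=c\,\xi x_1\chi(x)$. Let $\theta=V_{k+1}$ be uniform on $\{\pm t\}$, where $t=c/\sqrt{\min\{n,N\}}$. Let the other $V_j$ be constant, and put $\theta^{(j)}=0$.

By Lemma C.1, $\theta\hat x_1\ge0$ with probability at least $1/4$. On this event the excess risk is at least $ct$. Therefore
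$$\mathcal R_k\ge c(n^{-1/2}+N^{-1/2}).$$

This proves the theorem when $e_k\ge1/2$. It also does so when $N>n^d$, because $e_k\ge\min\{1/2,\beta/d\}$. We now assume $e_k<1/2$ and $N\le n^d$. In particular, $d>2\beta$ and $q>0$.

### C.3 A Hidden Cone

**1) Scales.** Put $\gamma=1/\lambda$, $\eta=1/\lambda^2$, $s_m=2^{-m}$, and $D=\log_2N$. Define
$$m_0=0,\qquad m_j=m_{j-1}+\lceil Dq^{k-j}/d\rceil,\qquad L=m_k+\lceil\log_2(8/\eta)\rceil.$$
Summing a geometric series gives $2(\beta-1)(m_k-m_j)\ge D(1-q^{k-j})$ and $\beta m_k\le De_k+\beta k$. Consequently,
$$2(\beta-1)(L-m_j)+d(m_j-m_{j-1})\ge D,\qquad s_L^\beta=\tilde\Omega(N^{-e_k}).\tag{7}$$
Moreover $L=O(\lambda)$, so $s_L^\gamma\ge c$.

**2) The profile.** Let $u$ be the convolution of $t\mapsto|t|$ with a smooth even probability density that is supported in $[-1,1]$ and is a positive constant near zero. Then $u$ is convex, $0<u(0)<1$, and $u(t)=t$ for $t\ge1$. Near zero, $u$ is quadratic with positive curvature.

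Put $\phi(x)=u(|x|)^{1+\gamma}$. Its derivatives of each fixed order are bounded on compact sets, uniformly in $\gamma\le1$. At $|x|=t$, the radial and tangential eigenvalues of its Hessian are
$$(1+\gamma)\big(u^\gamma u''+\gamma u^{\gamma-1}(u')^2\big)\qquad\text{and}\qquad(1+\gamma)u^\gamma u'/t.$$
Near zero, $u''$ and $u'/t$ are bounded below. Away from zero, $u'$ is bounded below. Thus
$$\nabla^2\phi(x)\succeq c\gamma(1+|x|)^{\gamma-1}I.\tag{8}$$
The function $\psi(x)=2^{-1-\gamma}\phi(2x)-\phi(x)$ is supported in $\mathbb B$.

**3) The population risk.** Draw $z$ uniformly from $[0,\eta)^d$. Let $z_m$ be $z$ rounded down to the grid $Y_m=\eta s_m\mathbb Z^d\cap[0,\eta)^d$. Define
$$\Phi_z(x)=\phi(x)+\sum_{m=0}^{L-1}s_m^{1+\gamma}\psi\Big(\frac{x-z_m}{s_m}\Big).$$
If every term were centered at $z$, the sum would telescope to
$$\Phi^\circ_z(x)=s_L^{1+\gamma}\phi\big((x-z)/s_L\big).$$

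We have $|z-z_m|\le\sqrt d\,\eta s_m$. Moving the center of term $m$ therefore changes its gradient by at most $C\eta$ and its Hessian by at most $C\eta/s_m$. Both changes vanish unless $|x-z|\le2s_m$. Moving the center of $\phi$ changes its gradient and Hessian by at most $C\eta$ on $\mathbb B$. Summing over terms, for $x\in\mathbb B$,
$$|\nabla(\Phi_z-\Phi_z^\circ)(x)|\le\frac C\lambda,\qquad \|\nabla^2(\Phi_z-\Phi_z^\circ)(x)\|_{\rm op}\le\frac{C\eta}{s_L+|x-z|}.$$
By (8), $\nabla^2\Phi_z^\circ(x)\succeq c\gamma(s_L+|x-z|)^{-1}I$. Since $\eta/\gamma=1/\lambda$, the function $\Phi_z$ is convex on $\mathbb B$ for large $n$.

For $|x-z|\ge s_L$, convexity along rays gives
$$\Phi^\circ_z(x)-\Phi^\circ_z(z)\ge s_L^\gamma(1-u(0))\,|x-z|.$$
Combining this with the gradient bound,
$$\Phi_z(x)-\Phi_z(z)\ge cs_L\qquad\text{for }x\in\mathbb B,\ |x-z|\ge s_L.\tag{9}$$

**4) The individual losses.** Put $\zeta=\lambda^{-2d-2}$ and $g=\zeta s_L^{\beta-1}/\lambda$. Use one sign for each pair $(m,y)$ with $m<L$ and $y\in Y_m$, and let
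$$f_\xi(x)=g\chi(x)\phi(x)+\zeta\sum_{m<L}\sum_{y\in Y_m}\xi_{m,y}\,s_m^\beta\,\psi\Big(\frac{x-y}{s_m}\Big).$$

At most $C\eta^{-d}$ bumps of a given scale overlap at any point. So the inner sum has derivatives of order $r\le\lceil\beta\rceil$ bounded by $C\eta^{-d}s_m^{\beta-r}$. Treating distances below and above $s_m$ separately, its Hölder norm is at most $C\eta^{-d}$. Hence
$$\|f_\xi\|_\beta\le Cg+C\zeta L\eta^{-d}\le1.$$

Set $\theta_{m,z_m}=t_m:=gs_m^{1+\gamma-\beta}/\zeta$, and set all other coordinates of $\theta$ to zero. Then $t_m\le2^{-(\beta-1)(L-m)}/\lambda$, so $\|\theta\|_1\le1/2$. Under $P_\theta$, the population risk on $\mathbb B$ is $g\Phi_z$. Both assumptions hold.

**5) Applying the information bound.** Let $V_j=z_{m_j}$ for $j\le k$, and let $V_{k+1}=z$. Let $\theta^{(j)}$ retain the scales $m\le m_j$ of $\theta$. The grids are nested, so $\theta^{(j)}$ is a function of $V_j$.

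Given $V_{<j}$, the point $z_m$ is uniform on $2^{d(m-m_{j-1})}$ grid points for each $m>m_j$. By Cauchy–Schwarz,
$$\mathbb E\big[\langle\theta-\theta^{(j)},v\rangle^2\mid V_{<j}\big]\le L\sum_{m>m_j}t_m^2\,2^{-d(m-m_{j-1})}\sum_yv_{m,y}^2\le\frac{L}{\lambda^2N}|v|^2.$$
The last step uses (7) and $d>2(\beta-1)$. Since $L/\lambda^2\to0$, Lemma C.1 applies.

Under $\mathbb Q$, given $V_{\le k}$ and the transcript, $z$ is uniform on a cube of side $\eta s_{m_k}\ge8s_L$. Thus $|\hat x-z|\ge s_L$ with probability at least $3/4$ under $\mathbb Q$, and at least $1/2$ under the true law. By (9) and (7), the average excess risk is at least
$$cgs_L=c\lambda^{-2d-3}s_L^\beta=\tilde\Omega(N^{-e_k}).\qquad∎$$

## Appendix D: Proofs for Section 6

### D.1 Upper Bound in Theorem 6.1

The gradient of $F$ is $C$-Lipschitz, and $w(W,E)\ge1/n$. Lemma 4.1 and a union bound over the nets therefore show that, with probability at least $1-1/n$, every round satisfies
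$$\sup_D|\hat G-\nabla F|\le\delta_j.$$

On this event, suppose inductively that the minimizer $x^*$ lies in $D$. First-order optimality shows that $x^*$ passes the test in step 3, so the chosen $x_j$ passes it too. Strong convexity then gives
$$0\le F(x_j)-F^*\le2\delta_j|x_j-x^*|-\frac\mu2|x_j-x^*|^2.$$
Hence $|x_j-x^*|\le R_j$, which continues the induction. Also $F(x_j)-F^*\le2\delta_j^2/\mu$.

The quantity maximized in (1) is at most $1+s^b(2R_{j-1}/s)^{d/2}$. This bound is monotone in $s$, so evaluating it at the two endpoints gives $\Gamma\le C(1+s_*^b\sqrt N)$. Therefore
$$\delta_j\le C\lambda^3\Big(n^{-1/2}+N^{-1/2}+\big(R_{j-1}N^{-1/d}\big)^{\beta-1}\Big).$$
We have $\beta-1\ge1$ and $e_j^{\rm sc}/2=(\beta-1)(e_{j-1}^{\rm sc}/2+1/d)$. Induction now yields
$$\delta_j=\tilde O\big(n^{-1/2}+N^{-1/2}+N^{-e_j^{\rm sc}/2}\big).$$
Squaring this bound at $j=k$ proves the claim. ∎

### D.2 Lower Bound in Theorem 6.1

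The argument of Appendix C.2, applied to $f_\xi=\mu\chi(x)(|x|^2/2+\xi x_1)$, gives the lower bound $c(n^{-1}+N^{-1})$. It remains to obtain $cN^{-e_k^{\rm sc}}$.

**1) Scales and centers.** For small constants $\zeta,c_1\in(0,1/4)$, redefine
$$s_0=1,\qquad R_j=\zeta s_j^{\beta-1},\qquad s_{j+1}=c_1R_jN^{-1/d}.$$
Then $R_k\ge cN^{-e_k^{\rm sc}/2}$ and $\sum_{l\ge j}R_l\le2R_j\le s_j$.

Let $V_1,\dots,V_{k+1}$ be independent and uniform on $[-1,1]^d$. Put $z_0=0$ and $z_{j+1}=z_j+R_jV_{j+1}$. For small $\zeta$, the point $z=z_{k+1}$ lies in $\mathbb B$. Let $y_j$ be the point of $s_j\mathbb Z^d$ nearest to $z_j$.

**2) Losses.** With $\psi_a(x)=x_a\chi(x)$ and $T=2d(k+1)$, define
$$f_\xi(x)=\mu\chi(x)|x|^2-2\mu\zeta T\sum_{j=0}^k\ \sum_{y\in s_j\mathbb Z^d\cap[-1,1]^d}\ \sum_{a=1}^d\xi_{j,y,a}\,s_j^\beta\,\psi_a\Big(\frac{x-y}{s_j}\Big).$$
At each scale the bumps have bounded overlap, and $\beta\ge2$. For small $\zeta$, the second term therefore has Hölder norm and Hessian operator norm at most $\mu$. So every $f_\xi$ is $\mu$-strongly convex on $\mathbb B$, and $\|f_\xi\|_\beta\le1$ when $\mu\le\mu_0$.

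Set $\theta_{j,y_j,a}=V_{j+1,a}/T$, with all other coordinates zero. Then $\|\theta\|_1\le1/2$. Since $\|z-y_j\|_\infty\le3s_j/2$, every bump with nonzero mean is affine near $z$. Thus
$$\nabla F(z)=2\mu\Big(z-\sum_{j=0}^kR_jV_{j+1}\Big)=0,$$
and $z$ is the minimizer.

**3) Information.** Let $\theta^{(j)}$ retain the scales $l<j$, so that it depends only on $V_{\le j}$. For $l\ge j$, the point $z_l$ contains the independent summand $R_{j-1}V_j$. Hence, for every $y$,
$$\mathbb P(y_l=y\mid V_{<j})\le(s_l/R_{j-1})^d\le c_1^d/N.$$
Cauchy–Schwarz gives $\langle\theta-\theta^{(j)},v\rangle^2\le\sum_{l\ge j}\sum_av_{l,y_l,a}^2$. So (5) holds with $\delta=c_1^d/N$, and Lemma C.1 applies for small $c_1$.

Under $\mathbb Q$, given $V_{\le k}$ and the transcript, $z$ is uniform on a cube of side $2R_k$. Thus $|\hat x-z|\ge R_k/4$ with probability at least $1/2$ under the true law. The excess risk is at least $\mu R_k^2/64\ge cN^{-e_k^{\rm sc}}$. ∎

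### D.3 Proof of Corollary 6.2

Take the construction of Appendix D.2 with smoothness parameter $2$. Both $s_k$ and $R_k$ are then of order $N^{-k/d}$. Its losses are infinitely differentiable and satisfy $\|f_\xi\|_\beta\le Cs_k^{2-\beta}$.

Multiply all losses by $cs_k^{\beta-2}$. They remain convex on $\mathbb B$ and now satisfy Assumption 1. The lower bound becomes
$$cs_k^{\beta-2}R_k^2\ge cN^{-\beta k/d}.$$
Sufficiency of the number of rounds in Corollary 5.3 follows from Theorem 5.1. ∎
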